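# A Brownian Ratchet for Non-Convex Composite Optimization: The σ²/m Noise Floor Can Survive Every Non-Increasing Stepsize Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** *The known bound for the asynchronous stochastic proximal gradient method ARSPG contains a term of order $\sigma^2/m$, where $\sigma^2$ is the noise variance and $m$ is the number of processors. For weakly convex or semialgebraic regularizers, the synchronous method still approaches stationarity when the stepsizes decrease. This paper shows that Lipschitz regularizers behave differently. Given $\sigma$, $m$ and a bound on the stepsizes, we construct a problem on a ball in $\mathbb R^3$ with a strongly convex quadratic loss, a Lipschitz regularizer and additive isotropic Gaussian noise. With batch size $m$, any delays and any non-increasing stepsizes within the bound, the expected squared stationarity residual stays $\Omega(\sigma^2/m)$ from a suitable starting point. This order is tight. If the stepsizes also satisfy the Robbins–Monro conditions, then from every starting point, almost surely no cluster point is Clarke stationary. A second example satisfies the Polyak–Łojasiewicz inequality and also defeats projected SGD with small square-summable stepsizes. For large $m$, the examples extend to all additive noise with isotropic covariance and to the gradient-free method ARSPGF.*

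**Keywords:** Non-convex Composite Optimization, Asynchronous Algorithms, Stochastic Proximal Gradient Methods, Lower Bounds, Brownian Ratchets.

## 1. Introduction

Stochastic proximal gradient methods sample the loss and treat the regularizer exactly. This makes them attractive for the composite problem

$$\min_{x\in X}\ \Phi(x):=h(x)+r(x),\tag{1}$$

where $X$ is convex and compact, $\nabla h$ is $L_h$-Lipschitz, and $r$ may be non-convex and non-smooth. Without noise, a short exact proximal step decreases $\Phi$ whatever the shape of $r$.

He, Gong and Cui [1] study an asynchronous version, ARSPG, and its gradient-free counterpart, ARSPGF. Iteration $k$ averages $m_k\le m$ possibly stale gradients supplied by $m$ processors. After $N$ iterations, their bound on the squared projected gradient has the form

$$\mathcal O\Big(\frac1N+\frac{\sigma^2}{N}\sum_{k=1}^N\frac1{m_k}\Big).$$

The second term never falls below $\sigma^2/m$. The methods are proposed for general non-convex regularizers, although the analysis assumes that $r$ is weakly convex. Can smaller stepsizes remove this floor for general $r$, as they do for ordinary SGD?

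We show that they cannot, even with Gaussian noise in dimension three. A Lipschitz regularizer can turn unbiased noise into an uphill drift whose strength, relative to the gradient of $h$, does not vanish with the stepsize.

### 1.1. Related Work

Table 1 lists the closest guarantees. The mini-batch analysis originates in [2]. One sample per iteration suffices for weakly convex problems, with stationarity measured through the Moreau envelope [3]. It also suffices asymptotically for definable locally Lipschitz problems, such as semialgebraic ones [4]. For arbitrary lower semicontinuous $r$, Xu, Jin and Yang [5] prove an upper bound with the floor $\sigma^2/m$.

**Table 1.** Guarantees with a fixed batch size $m$.

| Reference | Regularizer | Delays | Conclusion |
|---|---|---|---|
| [2] | convex | no | floor at most $\mathcal O(\sigma^2/m)$ |
| [1] | weakly convex | yes | floor at most $\mathcal O(\sigma^2/m)$ |
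| [3] | weakly convex | no | no floor for near-stationarity |
| [4] | definable, Lipschitz | no | all cluster points stationary |
| [5] | lower semicontinuous | no | floor at most $\mathcal O(\sigma^2/m)$ |
| This work | Lipschitz | allowed | worst-case floor $\Theta(\sigma^2/m)$ for non-increasing stepsizes |

The closest negative result is due to Daniilidis and Drusvyatskiy [6]. They construct Lipschitz functions on which subgradient dynamics circulate without finding a critical point, and we borrow the idea of circulation from them. Their examples, like those of [7], are deterministic and follow specially chosen subgradients. Recent stochastic examples show failure of last-iterate convergence [8] and convergence to critical points that are not minimizers [9]. Those examples are semialgebraic and do not keep the iterates away from the critical set. To our knowledge, no earlier example does so under exact proximal steps or under additive isotropic Gaussian noise.

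Our mechanism is a Brownian ratchet, and the two-harmonic profile we use is standard in that literature [10]. It is also known that time discretization can destroy the reversibility of a diffusion [11]. We compute the resulting drift and build one Lipschitz function that produces it at all small stepsizes.

### 1.2. Contributions

- We construct a Lipschitz regularizer that keeps fixed-batch ARSPG away from all stationary points under non-increasing stepsizes. The resulting floor $\Omega(\sigma^2/m)$ holds even for Goldstein's relaxed notion of stationarity, and it matches an upper bound.
- We give a variant with a unique stationary point and a Polyak–Łojasiewicz inequality. For small square-summable non-increasing stepsizes, both ARSPG and projected SGD fail on it with high probability, from an open set of starting points.
- For large $m$, we extend both examples to non-Gaussian noise with isotropic covariance and to ARSPGF.

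Section 2 fixes notation. Sections 3 and 4 treat the first-order and zeroth-order methods, and Section 5 concludes. The proofs are in the Appendix.

## 2. Notions and Preliminaries

Norms are Euclidean, $\partial$ is the Clarke subdifferential, and $N_X$ is the normal cone of $X$. All regularizers are locally Lipschitz. Following Goldstein [12], define for $\beta\ge0$

$$S_\beta(x):=\operatorname{dist}\Big(0,\ \operatorname{conv}\bigcup_{y\in X,\ \|y-x\|\le\beta}\big(\partial\Phi(y)+N_X(y)\big)\Big).$$

Then $S_\beta\le S_0$, and $x$ is *stationary* if $S_0(x)=0$. The projected gradient is $g_X(x,v,\eta)=(x-x^+)/\eta$, where

$$x^+\in\arg\min_{u\in X}\Big\{\langle v,u\rangle+\frac{\|u-x\|^2}{2\eta}+r(u)\Big\}.\tag{2}$$

Ties may be broken by any measurable rule. We write $\mathbb E_k$ for expectation given the history before iteration $k$.

**Assumption 1.** *(A1) The samples $\xi_{k,i}$ are i.i.d. and independent of that history. The stochastic gradients are unbiased with variance at most $\sigma^2$.*

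*(A2) The delays $0\le\tau_{k,i}<k$ are determined by that history.*

*(A3) The batch sizes and stepsizes are deterministic, and $\eta_1\ge\eta_2\ge\dots>0$.*

## 3. Asynchronous Stochastic First-order Method

### 3.1. The Algorithm and an Upper Bound

ARSPG obtains $x_{k+1}$ from (2) with $x=x_k$, $\eta=\eta_k$ and $v=H_k$, where

$$H_k=\frac1{m_k}\sum_{i=1}^{m_k}\nabla h(x_{k-\tau_{k,i}};\xi_{k,i}).$$

By *projected SGD* we mean the update $x_{k+1}=\Pi_X\big(x_k-\eta_k(H_k+v_k)\big)$, with any measurable choice of $v_k\in\partial r(x_k)$.

The following bound adds delays to the argument of [5, Theorem 2]. It is the benchmark for our lower bound.

**Theorem 3.1.** *Assume (A1)–(A3), $\tau_{k,i}\le\tau$ and $\eta_1\le1/(4L_h(\tau+1))$. Then ARSPG satisfies*

$$\sum_{k=1}^N\eta_k\,\mathbb E\,S_0(x_{k+1})^2\le26\big(\Phi(x_1)-\min_X\Phi\big)+54\sigma^2\sum_{k=1}^N\frac{\eta_k}{m_k}.$$

### 3.2. The Regularizers

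Write $x=(p,w)\in\mathbb R^2\times\mathbb R$ and $p=\rho(\cos\vartheta,\sin\vartheta)$. Put

$$\psi=\vartheta+\ln\rho,\qquad f(t)=\sin t+\tfrac12\sin2t,\qquad\chi(t)=(1-|t|)_+.$$

Let $0<a\le\delta$ be small absolute constants, to be chosen in the Appendix, and let $\omega=a^2$. For a noise level $s>0$, define

$$h(x)=\frac\omega2\|x\|^2,\qquad X=\{\|x\|\le4s\},$$

$$r_0(x)=a\rho|w|+\delta\rho^2\sum_{j\ge0}\chi\Big(j+\log_5\frac{a|w|}{\rho}\Big)\,5^{-j}f(5^j\psi),\tag{3}$$

$$r_1(x)=r_0(x)+(s-\rho)_+^2\,(1+a|w|/s).$$

We set $r_0=0$ where $\rho w=0$. At most two terms of the sum are nonzero at any point. Neither $h$ nor $r_0$ depends on $s$.

The sum in (3) consists of shallow, asymmetric spiral ridges with spacing of order $a|w|$. Under noise of size $s$, the term $a\rho|w|$ keeps $a|w|$ at order $\eta s$ when $\rho$ is of order $s$. The iterate therefore meets ridges whose spacing is comparable to its own step, however small $\eta$ is. These ridges carry it outward.

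**Lemma 3.1.** *For small $\delta$, both regularizers are nonnegative and locally Lipschitz. For $r=r_0$,*

$$S_0(x)^2\ge\omega\,\Phi(x)\qquad(x\in X),$$

*so the minimizer $0$ is the only stationary point. For both regularizers there is $c>0$, independent of $s$, such that*

$$S_{cs}(x)\ge cs\quad\text{on}\quad\mathcal B:=\{x\in X:\rho\ge3s/2\}.$$

### 3.3. Theoretical Aspects of ARSPG

**Theorem 3.2.** *There are absolute constants $\delta,a,A,\bar\eta,C>0$ with the following property. Assume (A1)–(A3) and $\eta_1\le\bar\eta$. Let $\nabla h(x;\xi)=\nabla h(x)+\xi$, where $\xi$ has mean zero and covariance $\sigma^2I/3$, with $\sigma>0$. Let $m_k\equiv m$. Here $m\ge1$ is arbitrary if $\xi$ is Gaussian, and otherwise $m$ exceeds a threshold depending on the law of $\xi$. Put*

$$s=\sigma/\sqrt{3m},\qquad\mathcal I=\{x\in X:\rho\ge2s+A|w|\}.$$

*(a) Case I: $r=r_0$. If $x_1\in\mathcal I$, then for every $N\le\infty$, both ARSPG and projected SGD satisfy*

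$$\mathbb P\big(x_k\in\mathcal B\text{ for all }k\le N\big)\ge1-C\Big(\eta_1+\sum_{k\le N}\eta_k^2\Big).$$

*(b) Case II: $r=r_1$. ARSPG satisfies the following.*

1. *If $x_1\in\mathcal I$, then $\mathbb P(x_k\in\mathcal B)\ge1-C\eta_1$ for every $k$.*
2. *If $\sum\eta_k=\infty$, then $\liminf_k\mathbb P(x_k\in\mathcal B)\ge1-C\lim_k\eta_k$ for every $x_1\in X$.*
3. *If $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$, then for every $x_1\in X$, almost surely $x_k\in\mathcal B$ for all large $k$.*

**Remark 3.1.** Statement (b3) applies when $x_1$ is a global minimizer. The method then leaves the minimizer, and none of its cluster points is stationary. Hence the definability assumption in [4] cannot simply be dropped, even for exact proximal steps and Gaussian noise.

**Corollary 3.1.** *Let $\sigma,L,\eta_{\max}>0$ and $m\ge1$. There are a problem (1) in $\mathbb R^3$ with convex quadratic $h$ and $L_h\le L$, a Gaussian oracle of variance $\sigma^2$, and a starting point, with the following property. Every run of ARSPG satisfying (A1)–(A3), $m_k\equiv m$ and $\eta_1\le\eta_{\max}$ has*

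$$\mathbb E\,S_0(x_R)^2\ge c'\,\frac{\sigma^2}m,\qquad\mathbb E\,\|g_X(x_R,\nabla h(x_R),\eta_R)\|^2\ge c'\,\frac{\sigma^2}m,$$

*for every random index $R$ independent of the run. The constant $c'>0$ is absolute.*

*Proof.* Decrease $\bar\eta$ so that $\bar\eta\le1$ and $C\bar\eta\le1/2$. In Case II with $x_1\in\mathcal I$, we have $x_R\in\mathcal B$ with probability at least $1/2$. Lemma 3.1 gives the first bound.

For $g=g_X(x,\nabla h(x),\eta)$, the point $x^+$ lies within $\|g\|$ of $x$, and

$$g+\nabla h(x^+)-\nabla h(x)\in\partial\Phi(x^+)+N_X(x^+).$$

This vector has norm at most $2\|g\|$. Hence $\|g\|\ge cs/2$ on $\mathcal B$, which gives the second bound.

To meet the prescribed $L$ and $\eta_{\max}$, choose $t>0$ with $t\omega\le L$ and $t\eta_{\max}\le\bar\eta$. Take the instance for noise $\sigma/t$, and multiply its objective and its oracle by $t$. A step $\eta$ on the new problem is a step $t\eta$ on the old one, and both residuals are multiplied by $t$. ∎

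**Remark 3.2.** By Theorem 3.1, the order $\sigma^2/m$ is tight. The lower bound concerns the method and not the problem, since accumulating ever larger batches before each update removes the floor. Our regularizers are neither weakly convex nor definable. The examples therefore do not contradict the theorems of [1], and they do not apply to MCP, SCAD or Capped $\ell_1$.

## 4. Asynchronous Stochastic Zeroth-order Method

ARSPGF replaces each stochastic gradient by

$$\frac{h(x+\mu\zeta;\xi)-h(x;\xi)}\mu\,\zeta,$$

with a fresh $\zeta\sim\mathcal N(0,I)$ and a fixed $\mu>0$. Only $h$ is smoothed, so the ridges of $r$ remain.

**Theorem 4.1.** *Let $h(x;\xi)=h(x)+\langle\xi,x\rangle$, with $\xi$ as in Theorem 3.2. Assume (A1)–(A3) and $\eta_1\le\bar\eta$. Let $m_k\equiv m$ exceed a threshold depending on $\mu$ and the law of $\xi$. Then all conclusions of Theorem 3.2 about ARSPG hold for ARSPGF, with*

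$$s^2=\frac1m\Big(\frac53\sigma^2+\frac{35}4\omega^2\mu^2\Big).$$

## 5. Conclusion

For Lipschitz regularizers, a fixed batch size and non-increasing stepsizes, the term $\sigma^2/m$ is a real worst-case limit of the stochastic proximal gradient method. Our constants are absolute, but they are very small, and one is obtained by compactness. We have not treated oscillating or adaptive stepsizes, or lower bounds for varying batch sizes.

## References

[1] W.-W. He, X.-J. Gong, and Z.-X. Cui, "Asynchronous parallel stochastic proximal gradient methods for non-convex composite optimization," *Journal of Network Intelligence*, vol. 10, no. 2, 2025.

[2] S. Ghadimi, G. Lan, and H. Zhang, "Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization," *Mathematical Programming*, vol. 155, 2016.

[3] D. Davis and D. Drusvyatskiy, "Stochastic model-based minimization of weakly convex functions," *SIAM Journal on Optimization*, vol. 29, 2019.

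[4] D. Davis, D. Drusvyatskiy, S. Kakade, and J. D. Lee, "Stochastic subgradient method converges on tame functions," *Foundations of Computational Mathematics*, vol. 20, 2020.

[5] Y. Xu, R. Jin, and T. Yang, "Non-asymptotic analysis of stochastic methods for non-smooth non-convex regularized problems," arXiv:1902.07672, 2019.

[6] A. Daniilidis and D. Drusvyatskiy, "Pathological subgradient dynamics," *SIAM Journal on Optimization*, vol. 30, 2020.

[7] R. Ríos-Zertuche, "Examples of pathological dynamics of the subgradient method for Lipschitz path-differentiable functions," *Mathematics of Operations Research*, vol. 47, 2022.

[8] W. Kong, "A mini-batch counterexample to last-iterate convergence in definable optimization," arXiv:2608.19074, 2026.

[9] J. Li, "Nonminimizing attraction of stochastic subgradient methods on semialgebraic functions," arXiv:2610.11298, 2026.

[10] P. Reimann, "Brownian motors: noisy transport far from equilibrium," *Physics Reports*, vol. 361, 2002.

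[11] M. Katsoulakis, Y. Pantazis, and L. Rey-Bellet, "Measuring the irreversibility of numerical schemes for reversible stochastic differential equations," *ESAIM: Mathematical Modelling and Numerical Analysis*, vol. 48, 2014.

[12] A. A. Goldstein, "Optimization of Lipschitz continuous functions," *Mathematical Programming*, vol. 13, 1977.

[13] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*, 1971.

## 6. Appendix

### 6.1. Proof of Theorem 3.1

Let $d_k=x_{k+1}-x_k$ and $E_k=\nabla h(x_k)-H_k$. Comparing $x_{k+1}$ with $x_k$ in (2), and using smoothness and Young's inequality, gives

$$\frac{\|d_k\|^2}{4\eta_k}\le\Phi(x_k)-\Phi(x_{k+1})+2\eta_k\|E_k\|^2.$$

With $d_j=0$ for $j<1$, we also have

$$\mathbb E\|E_k\|^2\le\frac{\sigma^2}{m_k}+L_h^2\tau\sum_{j=k-\tau}^{k-1}\mathbb E\|d_j\|^2.$$

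Put $P=\sum_{k\le N}\mathbb E\|d_k\|^2/\eta_k$ and $Q=\sigma^2\sum_{k\le N}\eta_k/m_k$. Since the stepsizes are non-increasing, $\sum_{k\le N}\eta_k\mathbb E\|E_k\|^2\le Q+P/16$. Therefore

$$P\le8\big(\Phi(x_1)-\min_X\Phi\big)+16Q.$$

Optimality in (2) gives $S_0(x_{k+1})\le\frac54\|d_k\|/\eta_k+\|E_k\|$. The sum in the theorem is thus at most $\frac{13}4P+2Q$. ∎

### 6.2. Proof of Lemma 3.1

Multiply $x$ by $t>0$ and rotate it about the $w$-axis by the angle $-\ln t$. This preserves $\psi$ and $|w|/\rho$, so it multiplies $r_0$ and $h$ by $t^2$. The same map carries the problem with noise level $s$ to the problem with level $ts$, and it leaves the stepsizes unchanged. **We therefore take $s=1$ from now on.**

Let $e_\rho,e_\vartheta$ be the polar unit vectors and $e=(e_\rho+e_\vartheta)/\sqrt2$, so that $\nabla\psi=\sqrt2\,e/\rho$. Write $\chi_j$ for the weights in (3). If $\chi_j\ne0$, then $5^{-j}<5a|w|/\rho$. Hence $r_0=a\rho|w|(1+O(\delta))$ and, almost everywhere,

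$$\partial_wr_0=a\rho\operatorname{sign}(w)(1+O(\delta)),\qquad\nabla_pr_0=\sqrt2\,\delta\rho\sum_j\chi_jf'(5^j\psi)\,e+O(a|w|).\tag{4}$$

So $r_0$ and $r_1$ are nonnegative and locally Lipschitz, with an absolute Lipschitz constant on $X$. Moreover, $r_0$ is $O(\delta)$-Lipschitz in $p$ on $X$.

For later use, (4) shows that the $w$-component of any subgradient equals $a\tilde\gamma$, where

$$|\tilde\gamma|\le5,\qquad\tilde\gamma\operatorname{sign}(w)\ge\tfrac12\ \text{ if }w\ne0.\tag{5}$$

This holds on all of $X$ for $r_1$, and on $X\cap\{\rho\ge2/3\}$ for $r_0$.

The symmetry above is generated by the linear field $Y(x)=(p_1+p_2,\ p_2-p_1,\ w)$. Differentiating it gives $\langle\nabla r_0,Y\rangle=2r_0$ wherever the gradient exists. By continuity, the same identity holds for every Clarke subgradient. Also $\langle x,Y(x)\rangle=\|x\|^2$. Thus, for $r=r_0$,

$$\langle v,Y(x)\rangle\ge2\Phi(x)\ge\omega\|x\|^2\qquad\text{for all }v\in\partial\Phi(x)+N_X(x).$$

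Since $\|Y(x)\|^2\le2\|x\|^2$, we obtain $\|v\|^2\ge\omega\Phi(x)$.

Now let $x\in\mathcal B$, and let $y\in X$ lie within a small distance $c$ of $x$. The two regularizers agree near $y$. For $v\in\partial\Phi(y)$,

$$\langle v,Y(x)\rangle\ge\omega\|y\|^2-O(c)\ge\omega.$$

Elements of $N_X(y)$ are nonnegative multiples of $y$, and $\langle y,Y(x)\rangle>0$. The inequality therefore holds on the whole convex hull that defines $S_c(x)$. Since $\|Y(x)\|<6$, we get $S_c(x)\ge\omega/6$. Take $c\le\omega/6$. ∎

### 6.3. The Ratchet on a Line

Put $\ell=\ln(1/\delta)$. For $\alpha\in[\delta/4,5\delta]$, $\lambda\in[0,1]$ and $\kappa\ge1/(30\ell)$, let

$$U(u)=\alpha\Big(\lambda\frac{f(\kappa u)}\kappa+(1-\lambda)\frac{f(5\kappa u)}{5\kappa}\Big).\tag{6}$$

Let $b$ be either $\operatorname{prox}_U-\mathrm{id}$ or $-U'$, where $\operatorname{prox}_U(y)$ minimizes $U(u)+(u-y)^2/2$. In both cases $|b|\le10\delta$, and $b$ has period $2\pi/\kappa$ and mean zero. In the first case this holds because $b$ is almost everywhere the negative derivative of the Moreau envelope of $U$, which is periodic and Lipschitz.

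For $t\ge0$, consider the chain

$$y_{i+1}=y_i+b(y_i)+t+G_i,\qquad G_i\sim\mathcal N(0,1)\text{ i.i.d.}\tag{7}$$

Let $\langle\cdot\rangle$ denote the average over a period. Modulo the period, the transition density relative to this average has a positive lower bound depending only on $\delta$. By Doeblin's theorem, the chain has a stationary density $\pi$. Moreover, there is $M=M(\delta)$ such that $t+\mathbb E\,b(y_M)$ is within $\delta^4$ of the *velocity* $\bar v:=t+\langle b\pi\rangle$, for all parameters and all initial laws.

**Lemma 6.1.** *Let $J(\kappa)=\kappa^2/\big(8\cosh(\kappa^2/2)\big)$. For small $\delta$,*

$$\bar v\ge\alpha^3\big(\lambda^3J(\kappa)+(1-\lambda)^3J(5\kappa)\big)-\delta^{7/2}.$$

*Proof.* For $q\in\kappa\mathbb Z$, stationarity gives

$$\hat\pi(q)=e^{-q^2/2}\big\langle\pi(y)\,e^{-\mathrm iq(y+b(y))}\big\rangle.\tag{8}$$

If $\kappa\ge\ell$, then $\pi=1+O(e^{-\ell^2/2})$. Both $\langle b\pi\rangle$ and the main term in the lemma are then $o(\delta^4)$, and the claim follows.

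Let $\kappa\le\ell$, and let $\tilde O$ hide fixed powers of $\ell$. We have $U''=\tilde O(\delta)$, so $\mathrm{id}+b$ is increasing and $b=-U'+\tilde O(\delta^2)$. Two chains (7) with the same start and noise, but different $t$, stay ordered. Since $\bar v=\lim_i\mathbb Ey_i/i$, the velocity is non-decreasing in $t$. We may therefore assume $t=0$.

Define

$$\varrho(q)=\frac1{e^{q^2/2}-1},\qquad K(u)=\sum_{q\in\kappa\mathbb Z\setminus\{0\}}\varrho(q)e^{\mathrm iqu}.$$

The even function $K$ and its first three derivatives are $\tilde O(1)$. Equation (8) is equivalent to

$$\pi(u)=1+\big\langle\pi(y)\,[K(u-y-b(y))-K(u-y)]\big\rangle_y.$$

Hence $\pi=1+\tilde O(\delta)$. Expanding $K$ and substituting this identity into itself gives, uniformly,

$$\pi=1-K'*b+K'*\big(b\,(K'*b)\big)+\tfrac12K''*b^2+\tilde O(\delta^3).$$

Now $\langle b\rangle=0$, and $\langle b\,(K'*b)\rangle=0$ because $K'$ is odd. Therefore

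$$\bar v=-\big\langle b\,(K'*b)^2\big\rangle+\tfrac12\big\langle b^2\,(K''*b)\big\rangle+\tilde O(\delta^4).\tag{9}$$

Replacing $b$ by $-U'$ in (9) costs another $\tilde O(\delta^4)$.

The frequencies of $U'$ are $\kappa,2\kappa,5\kappa,10\kappa$. The only relations $q_1+q_2=q_3$ among them are $\kappa+\kappa=2\kappa$ and $5\kappa+5\kappa=10\kappa$. The two summands of (6) therefore contribute separately.

For $b=-\alpha'(\cos\kappa u+\cos2\kappa u)$, put $\varrho_1=\varrho(\kappa)$ and $\varrho_2=\varrho(2\kappa)$. Then

$$\big\langle b\,(K'*b)^2\big\rangle=\alpha'^3\kappa^2\Big(\frac{\varrho_1^2}4-\varrho_1\varrho_2\Big),\qquad\big\langle b^2(K''*b)\big\rangle=\alpha'^3\kappa^2\Big(\frac{\varrho_1}2+\varrho_2\Big).$$

With $T=e^{\kappa^2/2}$ we have $\varrho_1=1/(T-1)$ and $\varrho_2=1/(T^4-1)$. The contribution to (9) is

$$\frac{\alpha'^3\kappa^2}4\big(-\varrho_1^2+4\varrho_1\varrho_2+\varrho_1+2\varrho_2\big)=\frac{\alpha'^3\kappa^2}4\cdot\frac T{T^2+1}=\alpha'^3J(\kappa).$$

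Apply this with $(\alpha',\kappa)$ equal to $(\alpha\lambda,\kappa)$ and to $(\alpha(1-\lambda),5\kappa)$. ∎

### 6.4. The Drift in Three Dimensions

This subsection treats the proximal update with $r_0$ or $r_1$, and projected SGD with $r_0$. It uses only the following property of the gradient estimates.

**(N)** $H_k=D_k+Z_k$ with $\|D_k\|\le4\omega$ and $\mathbb E_kZ_k=0$. The conditional law of $Z_k$ is within 2-Wasserstein distance $\omega$ of $\mathcal N(0,I)$.

Comparison with $u=x_k$ in (2), or non-expansiveness of $\Pi_X$, gives

$$\|x_{k+1}-x_k\|=O\big(\eta_k(1+\|Z_k\|)\big).\tag{10}$$

The constants are chosen in this order: first $\delta$, then $a$, then a block length $n$, and finally $\bar\eta$. Let $\Lambda=8\ell$. Let $\Omega=\{\rho\le3,\ |w|\le1\}$ for $r_1$, and $\Omega=\{3/4\le\rho\le3,\ |w|\le1\}$ for $r_0$.

**Lemma 6.2.** *Let $\eta\le\omega$ and $x_i\in\Omega$. Suppose that the stepsizes used below lie in $[(1-\omega)\eta,\eta]$, and write $z_j=a|w_j|/\eta$.*

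*(a) There are absolute constants $c_0,C_1>0$ such that, for each small $\delta$ and all sufficiently small $a$,*

$$\mathbb E_i[\rho_{i+M+1}-\rho_{i+M}]\ge\eta\,F(z_i),$$

*where*

$$F(z)=c_0\delta^3\,\mathbf 1\{0.01\le z\le8\}-2\delta^{7/2}-C_1\delta\,\mathbf 1\{z\notin[\delta^3,\Lambda]\}.$$

*(b) Fix an even convex function $\varphi$ with $\varphi'$ bounded and $\varphi''$ bounded and Lipschitz. Then, for some $\gamma_i\in[\frac12,5]$,*

$$\mathbb E_i[\varphi(z_{i+1})-\varphi(z_i)]=a^2\big(\tfrac12\varphi''(z_i)-\gamma_i\varphi'(z_i)+o(1)\big),$$

*where $o(1)\to0$ uniformly as $a\to0$.*

*Proof.* Consider the event that the bounds (10) for the steps in question add up to more than $1/100$. It has probability $O_\delta(\eta^2)$, so by Cauchy–Schwarz it changes mean displacements by $O_\delta(\eta^2)$. Outside this exceptional event the constraint is inactive.

For (a) we distinguish three cases.

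*Near the axis.* Suppose $\rho_i<1/4$, which occurs only for $r_1$. Let $j=i+M$, and let $y$ be the $p$-component of $x_j-\eta_jH_j$. We claim that $\theta:=\rho_{j+1}-\|y\|\ge\eta_j/2$.

Let $p'$ be at distance $\eta_j$ from $y$, with $\|p'\|=\|y\|+\eta_j$. The function $(1-\rho)^2$ has slope at most $-1$ on $[0,1/2]$, and $\|p_{j+1}-p'\|=O(\eta_j)$. If $\theta<\eta_j/2$, the objective of (2) at $x_{j+1}$ would exceed its value at $(p',w_{j+1})$ by at least

$$\frac{\theta^2}{2\eta_j}-\frac{\eta_j}2+(\eta_j-\theta)-O(\delta\eta_j)=\frac{(\eta_j-\theta)^2}{2\eta_j}-O(\delta\eta_j)>0.$$

This proves the claim. Jensen's inequality gives $\mathbb E_j\|y\|\ge\rho_j-4\omega\eta_j$. The mean radial increment is therefore at least $\eta/4$.

*Atypical height.* Suppose $\rho_i\ge1/4$ and $z_i\notin[\delta^3,\Lambda]$. By convexity, $\rho_{j+1}-\rho_j\ge\langle e_\rho(x_j),x_{j+1}-x_j\rangle$. In this inner product the noise has mean zero, $D_j$ and $r_0$ contribute $O(\delta\eta)$, and $r_1-r_0$ contributes a nonnegative amount. The mean increment is at least $-C_1\delta\eta$.

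*Typical height.* Suppose $\rho_i\ge1/4$ and $z_i\in[\delta^3,\Lambda]$. Fix $\delta$, and suppose that the claim fails along a sequence of conditioned runs with $a\to0$. Then also $\omega,\eta\to0$. Use the coordinates $x=x_i+\eta y$, in the polar frame at $x_i$.

Put $\kappa_j=\sqrt2\,\eta5^j/\rho_i$. For bounded $y$ and the indices $j$ that are active in (3),

$$5^j\psi(x)=5^j\psi(x_i)+\kappa_j\langle e,y\rangle+o(1),\qquad5^j\frac{a|w|}\rho=\frac{\kappa_jz_i}{\sqrt2}+o(1).$$

By (3) and (4), along a subsequence $\big(r(x_i+\eta y)-r(x_i)\big)/\eta$ converges locally uniformly, together with its subgradients, to

$$U(u_0+\langle e,y\rangle)-U(u_0)-t_0\langle e_\rho,y\rangle.\tag{11}$$

Here $t_0\ge0$ comes from $r_1-r_0$, and $U$ has the form (6). In terms of the limits $\rho$ and $z$ of $\rho_i$ and $z_i$, its parameters satisfy

$$\alpha=\sqrt2\,\delta\rho\in[\delta/4,5\delta],\qquad\frac{\sqrt2}{5z}\le\kappa\le\frac{\sqrt2}z.$$

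In particular, $\kappa\ge1/(30\ell)$.

By (N), the noise vectors converge jointly in law to independent standard Gaussians. By (10), the $M+1$ rescaled iterates are bounded in $L^2$. Any joint limit law satisfies the unit-step recursion for (11), because minimizers and subgradients pass to the limit. The proximal map of (11) is single-valued almost everywhere, and its inputs have densities. The limit is therefore determined by the Gaussians, whatever the tie-breaking rule. The $L^2$ bound gives convergence of the mean increments.

In the limit, the coordinate along $e$ follows (7) with $t=t_0/\sqrt2$. For the proximal update, $y_i$ in (7) is the input to the proximal map. The coordinate along $(e_\rho-e_\vartheta)/\sqrt2$ has mean increment $t_0/\sqrt2\ge0$. The rescaled mean radial increment thus tends to at least $(\bar v-\delta^4)/\sqrt2$.

If $z\in[0.01,8]$, then $\kappa$ lies in a fixed compact subset of $(0,\infty)$. Since $\lambda^3+(1-\lambda)^3\ge1/4$, the main term in Lemma 6.1 is then at least $\sqrt2\,c_0\delta^3$ for an absolute $c_0>0$. For all other $z$ it is nonnegative. As $\delta^{7/2}+\delta^4<2\delta^{7/2}$, the claim holds for all late members of the subsequence. This contradiction proves (a).

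For (b), use the signed variable $\hat z_j=aw_j/\eta$. Outside the exceptional event,

$$\Delta:=\hat z_{i+1}-\hat z_i=-a\,\frac{\eta_i}\eta\big(Z_i^{(3)}+D_i^{(3)}+a\tilde\gamma\big).$$

Here $\tilde\gamma$ satisfies (5) at $x_{i+1}$ for the proximal update, and at $x_i$ for SGD. Taylor's formula gives

$$\varphi(\hat z_{i+1})-\varphi(\hat z_i)=\varphi'(\hat z_i)\Delta+\tfrac12\varphi''(\hat z_i)\Delta^2+O\big(\Delta^2\min\{1,|\Delta|\}\big).$$

By (N), $Z_i$ is within $\omega=a^2$ of a standard Gaussian in $L^2$. Together with (10) and $\eta\le a^2$, this gives

$$\mathbb E_i\Delta=-a^2\big(\mathbb E_i\tilde\gamma+o(1)\big),\qquad\mathbb E_i\Delta^2=a^2(1+o(1)),$$

and the remainder has mean $o(a^2)$. At the point where (5) applies, $\tilde\gamma\varphi'$ lies between $\frac12|\varphi'|$ and $5|\varphi'|$. Exchanging that point with $\hat z_i$ changes $\varphi'$ by $O(a)$ in mean. This proves (b). ∎

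**Lemma 6.3.** *The constants can be chosen so that, for some $A\ge1$ and $c_2,C_2>0$, the function $V(x)=\rho-A|w|$ satisfies*

$$\mathbb E_k[V(x_{k+n})-V(x_k)]\ge c_2\eta_k-C_2(\eta_k-\eta_{k+n})$$

*whenever $\eta_k\le\bar\eta$ and $V(x_k)\le2$. For $r_0$ we also require $\rho_k\ge1$.*

*Proof.* Put $\eta=\eta_k$. If $\eta_{k+n}<(1-\omega)\eta$, the claim follows from (10) by taking $C_2$ large. So assume that all steps of the block lie in $[(1-\omega)\eta,\eta]$. Expectations below are conditional on the history at time $k$.

Define even functions $\varphi$ and $\varphi_\theta$, vanishing at $0$, by prescribing for $z\ge0$

$$\varphi''(z)=\tfrac12e^{z/2}\min\{1,(\Lambda+1-z)_+\},\qquad\varphi_\theta''(z)=\min\{1,(2-z/\theta)_+\},$$

where $\theta\in\{\delta^3,0.01\}$. Let $B=\varphi'(\infty)\ge\delta^{-4}-1$, and set

$$A=0.24\,c_0\delta^3B/a\ \ge\ c_0/(5\delta a).$$

*Case 1: $|w_k|\ge1/(2A)$.* With probability tending to one as $\bar\eta\to0$, the sign of $w$ is constant on the block and (5) applies throughout. The constraint can only reduce $|w|$. Hence each step decreases $\mathbb E|w|$ by at least $a\eta/4$. By (10), it changes $\mathbb E\rho$ by $O(\eta)$ with an absolute constant. Since $Aa\ge c_0/(5\delta)$, the claim follows for small $\delta$.

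*Case 2: $|w_k|<1/(2A)$.* Then $\rho_k\le5/2$, and the block stays in $\Omega$ with probability tending to one as $\bar\eta\to0$. By (10), the complementary event has a negligible effect on the estimates below. Define

$$\nu(\cdot)=\frac1n\sum_{i=k}^{k+n-1}\mathbb P(z_i\in\cdot),\qquad\mathcal E=\int e^{\min\{z,\Lambda\}/2}\,d\nu,\qquad\mathcal D=\frac{\mathbb E|w_{k+n}|-|w_k|}{a\eta n}.$$

For $\gamma\ge1/2$, we have

$$\tfrac12\varphi''(z)-\gamma\varphi'(z)\le\tfrac12-\tfrac1{12}e^{\min\{z,\Lambda\}/2}.$$

Also $\varphi(z)=Bz+O_\delta(1)$. Sum Lemma 6.2(b) over the block. Taking $a$ small and then $n$ large gives

$$\mathcal E\le13-12B\mathcal D.\tag{12}$$

Since $\mathcal E\ge1$, this implies $\mathcal D\le1$.

Next, $\varphi_\theta'\le3\theta/2$ and $\varphi_\theta(z)=3\theta z/2+O(1)$. The same summation gives

$$\tfrac12\nu([0,\theta])\le\tfrac{15}2\theta+\tfrac32\theta\mathcal D+\theta\le10\theta,$$

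where the added $\theta$ absorbs the error terms. Markov's inequality now yields

$$\nu([0.01,8])\ge0.8-e^{-4}\mathcal E,\qquad\nu\big([\delta^3,\Lambda]^{\mathrm c}\big)\le20\delta^3+\delta^4\mathcal E.$$

For small $\delta$, these bounds and (12) imply

$$\int F\,d\nu\ge c_0\delta^3\big(0.7-\mathcal E/50\big)\ge c_0\delta^3\big(0.44+0.24B\mathcal D\big).$$

Finally, sum Lemma 6.2(a) over $k\le i<k+n-M$. The terms omitted at the two ends cost $O(M\eta)$. For $n$ large and $\bar\eta$ small,

$$\mathbb E\rho_{k+n}-\rho_k\ge0.4\,c_0\delta^3n\eta+A\big(\mathbb E|w_{k+n}|-|w_k|\big).$$

This is the claim. ∎

### 6.5. Proof of Theorem 3.2

We first verify (N). The vector $D_k$ is $\omega$ times an average of points of $X$, and $Z_k$ is the batch mean of the noise, normalized to have covariance $I$. If $\xi$ is Gaussian, so is $Z_k$. Otherwise, the central limit theorem and equality of second moments give convergence to $\mathcal N(0,I)$ in 2-Wasserstein distance as $m\to\infty$.

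Below, $C$ may change from line to line. Let $k_j=1+jn$, $\beta_j=\eta_{k_j}$, $V_j=V(x_{k_j})$ and $\Psi_j=(2-V_j)_+^2$. We have

$$\Psi_{j+1}\le\Psi_j-2(2-V_j)_+(V_{j+1}-V_j)+(V_{j+1}-V_j)^2.$$

Since $(2-V)_+\le2+4A$ on $X$, Lemma 6.3 and (10) give

$$\mathbb E_{k_j}\Psi_{j+1}\le(1-c_3\beta_j)\Psi_j+C\big(\beta_j^2+\beta_j-\beta_{j+1}\big)\tag{13}$$

for some $c_3>0$ with $c_3\bar\eta\le1$. This holds always for $r_1$, and on $\{V_j\ge7/4\}$ for $r_0$.

Let $\mathcal A_j$ be the event that some iterate of block $j$ is farther than $1/4$ from $x_{k_j}$. By (10), $\mathbb P(\mathcal A_j)\le C\beta_j^2$. If $\Psi_j\le1/16$ and $\mathcal A_j$ does not occur, then the whole block lies in $\mathcal B$.

*(a)* Here $\Psi_0=0$. Stop at the first $j$ with $\Psi_j>1/16$. Summing (13) for the stopped process shows that stopping at some $k_j\le N$ has probability at most $C(\eta_1+\sum_{k\le N}\eta_k^2)$. A union bound over the events $\mathcal A_j$ completes the proof.

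*(b1)* If $\Psi_0=0$, induction in (13) gives

$$\mathbb E\Psi_j\le C\beta_0/c_3+C(\beta_0-\beta_j).$$

Apply Markov's inequality and add $\mathbb P(\mathcal A_j)$.

*(b2)* By monotonicity, $\sum\beta_j=\infty$. The differences $\beta_j-\beta_{j+1}$ are summable. Iterating (13) therefore gives $\limsup_j\mathbb E\Psi_j\le(C/c_3)\lim_j\beta_j$. Conclude as in (b1).

*(b3)* The Robbins–Siegmund theorem [13] states the following. If nonnegative adapted sequences satisfy $\mathbb E[\Psi_{j+1}\mid\mathcal F_j]\le\Psi_j-W_j+b_j$ with $\sum b_j<\infty$, then almost surely $\Psi_j$ converges and $\sum W_j<\infty$. By (13), $\Psi_j$ converges and $\sum\beta_j\Psi_j<\infty$, so $\Psi_j\to0$. By the Borel–Cantelli lemma, only finitely many $\mathcal A_j$ occur. ∎

### 6.6. Proof of Theorem 4.1

It suffices to verify (N) after rescaling by $s$. In the original units, each estimator equals

$$\omega x+W+\omega(\zeta\zeta^{\mathsf T}-I)x,\qquad W=\Big(\langle\xi,\zeta\rangle+\frac{\omega\mu}2\|\zeta\|^2\Big)\zeta.$$

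The vectors $W$ are i.i.d. with mean zero. In dimension three, $\mathbb E\|\zeta\|^4=15$ and $\mathbb E\|\zeta\|^6=105$, so $W$ has covariance $ms^2I$. For large $m$, the batch mean of $W/s$ is therefore within $\omega/2$ of $\mathcal N(0,I)$ in 2-Wasserstein distance.

The last term is conditionally centered, and $\mathbb E\|(\zeta\zeta^{\mathsf T}-I)x\|^2=4\|x\|^2\le64s^2$. Its batch mean, divided by $s$, has $L^2$ norm at most $8\omega/\sqrt m$. This is at most $\omega/2$ for $m\ge256$. Hence (N) holds, and the argument of Section 6.5 applies unchanged. ∎
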